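# Pooling and Repricing: An Elementary Proof of the Welfare-Monotonicity Theorem for Price Discrimination

Claude

*Autonomous unpublished manuscript*

**Abstract.** Farboodi, Haghpanah and Shourideh (2025) characterize when every improvement in a monopolist's information about consumer types moves welfare in the same direction. Their proof rests on strong duality for Bayesian persuasion. We prove the whole characterization from elementary facts about concave functions. The setting is theirs: each type has differentiable demand and strictly concave revenue on an interval, with an interior monopoly price. We assume second derivatives only for the two-curve formula in which they appear. For infinite type spaces we make explicit that consumer surplus is continuous in the type, because the theorem is false without some such condition.

## 1 Introduction

Sellers increasingly use consumer data to decide who is offered which price, and a regulator seldom knows what data a seller holds. It is therefore useful to identify the markets in which more data always helps, and those in which it always hurts.

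Farboodi, Haghpanah and Shourideh (2025), henceforth FHS, identify them in a model where each consumer type has its own demand curve. Their main theorem says that welfare is monotone in information exactly when three conditions hold. Each type's monopoly price lies in every type's price range. Each demand curve is, over the relevant prices, a nonnegative combination of two extreme ones. An explicit function of those two curves is monotone.

The hard part is the necessity of the first two conditions. FHS obtain the first by constructing four segmentations. For the second, they apply strong duality to a family of persuasion problems and show that the dual multipliers implied by different pairs of types would otherwise conflict. We replace most of this with two observations.

**First observation: repricing.** Take a market with an intermediate price $p$ and vary its mass of the lowest-price type. Consider the welfare gain from letting the seller reprice, relative to holding the price at $p$. The gain is positive when the price falls and negative when it rises slightly. If welfare is monotone in information, the gain is also concave or convex, so it crosses zero with nonzero slope. This rules out kinks in revenue, which gives half of the first condition. The other half holds because a concave or convex function cannot jump.

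**Second observation: pooling.** Markets with the same price can be pooled without changing welfare. Under concavity or convexity, this forces the slope just described to be the same in all of them. The slope is proportional to demand divided by the curvature of revenue. It follows that all revenue curves obey one linear second-order differential equation, which is why two curves span the family.

We prove all of Theorem 1 of FHS: prior-freeness and both directions of both statements, for every welfare weight $\alpha\in(0,1]$ and every compact type space. Section 2 spells out two conditions that FHS leave implicit, interior monopoly prices and continuity in the type. Their second theorem, which bounds welfare effects in the non-monotone case, is a separate result that we do not treat.

Section 1.1 discusses earlier work, and Section 2 sets up the model. Section 3 states the theorem and explains the argument, and Section 4 concludes. Appendix A contains the complete proof.

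### 1.1 Related Literature

The welfare analysis of third-degree price discrimination goes back to Pigou (1920). Aguirre, Cowan and Vickers (2010) compare uniform pricing with full separation of given demand curves, while Bergemann, Brooks and Morris (2015) consider all segmentations by willingness to pay. FHS combine these perspectives. Theirs is the only earlier proof of the theorem that we know of.

We reuse several ideas from FHS, with full proofs. The computation for two demand curves is theirs. So are the observations that exclusion makes consumer surplus jump and that a kink makes the price locally constant. They also express a revenue curve and its slope through the two extreme curves with price-dependent coefficients, as in the classical variation of parameters.

The closest antecedent of the pooling step is Kolotilin, Corrao and Wolitzky (2025), on whose duality theorem FHS rely. They show by duality that, in an optimal signal, a ratio like ours depends only on the induced action. They also motivate their twist condition by moving mass between two posteriors that induce the same action (Theorems 1 and 2 of the arXiv version). Our pooling step is a direct, one-sided form of that idea. It is an instance of the familiar fact that a concave function has the same directional derivatives throughout the relative interior of a flat piece.

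The link between information and concavity is due to Blackwell (1953) and Kamenica and Gentzkow (2011). For infinite type spaces we approximate by markets of bounded density, as does Kuwahara (2026, Lemmas A2 and A3) in a model of public information.

## 2 Model

A monopolist produces at zero cost. Consumer types form a compact subset $\Theta$ of a normed space, with a full-support prior $\mu_0$. Type $\theta$ has demand $D_\theta:\mathbb R_+\to\mathbb R_+$, revenue $R_\theta(p)=pD_\theta(p)$ and consumer surplus $CS_\theta(p)=\int_p^\infty D_\theta$.

**Assumption 1.** *Each type has an interval $I_\theta=[\underline p_\theta,\overline p_\theta]$, with $0\le\underline p_\theta<\overline p_\theta$, such that:*

1. *On $I_\theta$, demand is differentiable with $D_\theta'<0$, and revenue is strictly concave.*
2. *Demand equals $D_\theta(\underline p_\theta)$ below $I_\theta$ and zero above it.*
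3. *The derivative of $R_\theta$ vanishes at some $p_\theta\in I_\theta$, the monopoly price of the type.*

This is Assumption 1 of FHS. They also allow $\overline p_\theta=\infty$, but that cannot occur, since a strictly concave function with a critical point eventually turns negative. The derivative in part 3 is the ordinary two-sided one, so $p_\theta$ is interior to $I_\theta$.

**Assumption 2.** *For each $p>0$, $CS_\theta(p)$ is continuous in $\theta$.*

Assumption 2 is automatic when $\Theta$ is finite. FHS do not state it, although the duality theorem they apply assumes payoffs that are smooth in the state. Appendix B shows that their theorem fails if Assumption 2 is simply dropped, or if part 3 is read with a one-sided derivative.

It is convenient not to normalize market size. A *market* $m$ is a nonzero finite measure on $\Theta$, and $\delta_\theta$ is a unit mass of type $\theta$. For a weight $\alpha\in(0,1]$, let
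$$V_\theta=\alpha\, CS_\theta+(1-\alpha)R_\theta .$$
We write $D_m=\int D_\theta\,dm(\theta)$, and likewise $R_m$, $CS_m$ and $V_m$, also for signed measures.

The seller charges a price $p^*(m)$ that maximizes $R_m$, breaking ties by any measurable rule that ignores market size. The *value function*
$$W(m)=V_m(p^*(m))$$
is then homogeneous of degree one.

A *segmentation* $\sigma$ is a distribution over unit-mass markets with mean $\mu_0$, and its welfare is $\int W\,d\sigma$. It *refines* $\sigma'$ if there are random markets $\mu\sim\sigma$ and $\mu'\sim\sigma'$ with $\mathbb E[\mu\mid\mu']=\mu'$.

## 3 The Welfare-Monotonicity Characterization

**Definition 1.** Information is *monotonically bad* ($\alpha$-IMB) if refining a segmentation never raises welfare. It is *monotonically good* ($\alpha$-IMG) if refining a segmentation never lowers welfare.

As in FHS, let $L$ and $H$ be types with the lowest and highest monopoly prices, and put $J=[p_L,p_H]$. A family satisfies *partial inclusion* if $J\subseteq I_\theta$ for each of its types.

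**Theorem 1 (FHS).** *Under Assumptions 1 and 2, neither $\alpha$-IMB nor $\alpha$-IMG depends on the choice of full-support prior. Moreover:*

*(i) The family satisfies $\alpha$-IMB ($\alpha$-IMG) if and only if all of the following hold:*

- *(A) It satisfies partial inclusion.*
- *(B) There are $f_1,f_2:\Theta\to\mathbb R_+$ with $D_\theta=f_1(\theta)D_L+f_2(\theta)D_H$ on $J$ for every $\theta$.*
- *(C) The pair $\{D_L,D_H\}$ satisfies $\alpha$-IMB ($\alpha$-IMG).*

*(ii) Let $D_L$ and $D_H$ be twice differentiable on $I_L$ and $I_H$, as the next formula presupposes. The pair satisfies $\alpha$-IMB ($\alpha$-IMG) if and only if it satisfies partial inclusion and*
$$\Phi=V_H-V_L+\frac{V_L'-\frac{R_L'}{R_H'}V_H'}{R_L''-\frac{R_L'}{R_H'}R_H''}\,(R_L'-R_H')\tag{1}$$
*is well defined and weakly decreasing (increasing) on $(p_L,p_H)$.*

If $p_L=p_H$, every market has the same price, and all the properties and conditions above hold trivially. From now on we assume $p_L<p_H$ and maintain Assumptions 1 and 2.

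### 3.1 Two Demand Curves

Under partial inclusion, the price of $(1-t)\delta_L+t\delta_H$ rises from $p_L$ to $p_H$ as $t$ goes from 0 to 1. By the chain rule, the derivative of $W$ in $t$ is $\Phi$ evaluated at that price. Monotonicity of $\Phi$ therefore says that $W$ is concave or convex. Here we follow FHS.

### 3.2 From Many Demand Curves to Two

#### 3.2.1 Step 1: Concavity of the Value Function

**Proposition 1.** *For any full-support prior, $\alpha$-IMB ($\alpha$-IMG) holds if and only if $\overline p_\theta\ge p_H$ for all $\theta$ and $W$ is concave (convex).*

The condition does not involve the prior, so prior-freeness follows. The inequality $\overline p_\theta\ge p_H$ appears because $W$ would otherwise jump where the seller starts serving type $\theta$.

#### 3.2.2 Step 2: Repricing and Pooling

Suppose that $\alpha$-IMB or $\alpha$-IMG holds. By Proposition 1, every revenue curve is then concave on $[0,p_H]$, possibly with a kink. Unless stated otherwise, primes denote right derivatives.

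Fix a type $\theta$ and a price $p\in(p_L,p_H)$. Let $M(\theta,p)$ be the set of markets $m$ with support exactly $\{L,H,\theta\}$ and $R_m'(p)=0$. These markets are priced at $p$. The set is nonempty because $R_L'(p)<0<R_H'(p)$.

**Proposition 2.** *Suppose that $\alpha$-IMB or $\alpha$-IMG holds. For every $m\in M(\theta,p)$, the curve $R_m$ has no kink at $p$, and $R_m''(p)$ exists and is finite and nonzero. The ratio $D_m(p)/R_m''(p)$ is the same for all $m\in M(\theta,p)$.*

The proof applies the two observations of the introduction to a single function, the gain from repricing in market $n$:
$$G(n)=W(n)-V_n(p)=\alpha\int_{p^*(n)}^{p}D_n+(1-\alpha)\big[R_n(p^*(n))-R_n(p)\big].\tag{2}$$

#### 3.2.3 Step 3: Partial Inclusion and Spanning

A type with $\underline p_\theta>p_L$ would create a kink at $\underline p_\theta$, so (A) holds. Proposition 2 also implies that if a linear combination of $R_L$, $R_H$ and $R_\theta$ has zero value and slope at $p$, then it has zero second derivative there. This gives (B).

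Conversely, under (B) every market can be replaced, linearly, by a market of types $L$ and $H$ with the same demand on $J$. Concavity or convexity then passes from the pair to the family.

### 3.3 Discussion and Comparison with the Original Proof

The argument uses no persuasion program, duality theorem or multipliers. The pooling inequality and a $2\times2$ linear system take the place of the dual characterization in FHS, their tangency argument and their determinant computations. The good and bad cases are handled together, so their four constructions for partial inclusion become one jump and one sign change.

The argument also needs less smoothness. FHS use $R_\theta''<0$ in proving statement (i). Here the only second derivatives used are those whose existence Proposition 2 derives.

## 4 Conclusions

In the model of FHS, the reduction to two demand curves comes from comparing markets that share a price. If welfare is monotone in information, such markets have the same ratio of demand to revenue curvature. This is a second-order linear restriction on revenue curves, and it leaves room for only two independent ones.

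## References

Aguirre, I., S. Cowan and J. Vickers (2010). "Monopoly Price Discrimination and Demand Curvature." *American Economic Review* 100(4), 1601–1615.

Bergemann, D., B. Brooks and S. Morris (2015). "The Limits of Price Discrimination." *American Economic Review* 105(3), 921–957.

Blackwell, D. (1953). "Equivalent Comparisons of Experiments." *Annals of Mathematical Statistics* 24(2), 265–272.

Farboodi, M., N. Haghpanah and A. Shourideh (2025). "Good Data and Bad Data: The Welfare Effects of Price Discrimination." arXiv:2502.03641; NBER Working Paper 34514.

Kamenica, E. and M. Gentzkow (2011). "Bayesian Persuasion." *American Economic Review* 101(6), 2590–2615.

Kolotilin, A., R. Corrao and A. Wolitzky (2025). "Persuasion and Matching: Optimal Productive Transport." *Journal of Political Economy* 133(4), 1334–1381; arXiv:2311.02889.

Kuwahara, K. (2026). "When Public Information Helps Consumers." arXiv:2601.04942.

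Pigou, A. C. (1920). *The Economics of Welfare.* Macmillan.

# Appendix

## A Proofs

### A.1 Preliminaries

We subtract $CS_\theta(p_H)$ from consumer surplus, so that from now on $CS_\theta(p)=\int_p^{p_H}D_\theta$. This changes $W$ by a linear function, the welfare of all segmentations by a common constant, and $\Phi$ by a constant. No statement is affected.

Assumption 1 has three immediate consequences.

**(F1)** $R_\theta$ is concave on $[0,\overline p_\theta]$, with a kink at $\underline p_\theta$ if $\underline p_\theta>0$. Indeed, it is linear and strictly increasing up to $\underline p_\theta$, where its slope drops by $\underline p_\theta|D_\theta'(\underline p_\theta)|$, and it is strictly concave afterwards.

**(F2)** All optimal prices lie in $J$. Below $p_L$, every revenue curve strictly increases. Above $p_H$, every revenue curve strictly decreases until it vanishes.

**(F3)** If $r\le\overline p_\theta$ for all types in $m$, then $R_m$ has at most one maximizer on $[0,r]$. Otherwise $R_m$ would be constant on an interval. By (F1), $m$-almost every $R_\theta$ would be affine there, hence strictly increasing, a contradiction.

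Call a market *regular* if its optimal price is unique. We need the following version of the maximum theorem.

**Lemma 1.** *$W$ is weakly continuous at every regular market.*

*Proof.* Let $m_k\to m$ with $m$ regular, and put $p=p^*(m)$. By (F2), it suffices to consider subsequences along which $q_k=p^*(m_k)$ converges to some $q\in J$. Demand is nonincreasing, so for small $\eta>0$ and large $k$,
$$\frac{p-\eta}{\eta}\int_{p-\eta}^{p}D_{m_k}\le R_{m_k}(p-\eta)\le R_{m_k}(q_k)\le\frac{q_k}{\eta}\int_{q-2\eta}^{q-\eta}D_{m_k}.$$
Let $k\to\infty$, using Assumption 2, and then let $\eta\to0$. Since $D_m$ is left-continuous, the outer terms tend to $R_m(p)$ and $R_m(q)$. Hence $q$ is optimal, so $q=p$ and revenue converges. Consumer surplus converges too, because the monotone functions $CS_{m_k}$ converge pointwise to the continuous function $CS_m$. ∎

### A.2 Proof of Proposition 1

**Sufficiency.** If $\overline p_\theta\ge p_H$ for all $\theta$, every market is regular by (F2) and (F3). So $W$ is continuous, and Jensen's inequality gives the claim.

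**Necessity.** Suppose that $\alpha$-IMB ($\alpha$-IMG) holds. We first show that
$$W(m+n)\ \ge\ (\le)\ W(m)+W(n)\quad\text{whenever $m$, $n$ and $m+n$ are regular.}\tag{3}$$

If $m$ and $n$ are bounded by multiples of $\mu_0$, scale them so that $m+n\le\mu_0/2$. The segmentation of $\mu_0$ into $m$, $n$ and the remainder refines the one into $m+n$ and the remainder. This gives the inequality, with or without regularity, and settles the case of finite $\Theta$.

In general, markets bounded by multiples of $\mu_0$ are weakly dense. This is because finitely supported markets are dense, and $\delta_\theta$ is the limit of $\mu_0$ conditioned on shrinking balls around $\theta$. So (3) follows from Lemma 1.

Now suppose that $\overline p_\theta<p_H$, and consider $m_t=\delta_H+t\delta_\theta$. The best price above $\overline p_\theta$ is $p_H$, which earns $R_H(p_H)$. The best price in $[0,\overline p_\theta]$ is unique by (F3). Its revenue is convex in $t$, is below $R_H(p_H)$ at $t=0$, and tends to infinity. The two prices therefore tie at exactly one $t^*>0$, and $m_t$ is regular for all $t\ne t^*$.

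As $t$ passes $t^*$, maximal revenue is continuous, while consumer surplus jumps from $0$ to at least $\int_{\overline p_\theta}^{p_H}D_H>0$. So $t\mapsto W(m_t)$ has arbitrarily steep short chords across $t^*$. But by (3) and homogeneity, this function satisfies the concavity (convexity) inequality at any three points other than $t^*$. The slopes of those chords therefore lie between the slopes of two fixed chords, one on each side of $t^*$. This is a contradiction.

Hence $\overline p_\theta\ge p_H$ for all $\theta$, and every market is regular. By (3) and homogeneity, $W$ is concave (convex). ∎

### A.3 Proof of Proposition 2

Write $M=M(\theta,p)$. By Proposition 1, the function $G$ in (2) is homogeneous and is concave or convex. It vanishes on $M$. For $m\in M$, define
$$g_m(\varepsilon)=G(m-\varepsilon\delta_L),\qquad -\infty<\varepsilon<m(\{L\}).$$
Then $g_m$ is concave or convex, and $g_m(0)=0$.

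**Repricing.** Fix $r\in(p_L,p)$. For sufficiently negative $\varepsilon$, the market $m-\varepsilon\delta_L$ has negative marginal revenue at $r$, so its price is below $p$. By (2), $g_m(\varepsilon)>0$.

Next let $q\downarrow p$, and put $\varepsilon=R_m'(q)/R_L'(q)$. This is positive because $p$ is the unique maximizer of $R_m$. It tends to zero because the right derivative of a concave function is right-continuous. The market $n=m-\varepsilon\delta_L$ has $R_n'(q)=0$, so its price is $q$. By concavity,
$$0\le R_n(q)-R_n(p)\le R_n'(p)(q-p)=\varepsilon|R_L'(p)|(q-p).$$
Therefore (2) gives
$$g_m(\varepsilon)=-\big(\alpha D_m(p)+o(1)\big)(q-p),\tag{4}$$
which is negative for $q$ near $p$.

So $g_m$ takes both signs, and $0$ is neither a maximizer nor a minimizer. Since $g_m$ is concave or convex, *both of its one-sided derivatives at $0$ are finite and nonzero.*

If $R_m$ had a kink at $p$, its left derivative there would be positive. Adding a little of type $L$ would then leave the price at $p$. So $g_m$ would vanish just to the left of $0$, contradicting the nonzero left derivative.

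For the right derivative, divide (4) by $\varepsilon$:
$$\frac{g_m(\varepsilon)}{\varepsilon}=-\big(\alpha D_m(p)+o(1)\big)\,R_L'(q)\,\frac{q-p}{R_m'(q)}.$$
The left side has a finite nonzero limit. Hence $R_m''(p)=\lim_{q\downarrow p}R_m'(q)/(q-p)$ exists and is finite and nonzero, and
$$g_m'(0)=-\alpha R_L'(p)\,\frac{D_m(p)}{R_m''(p)}.\tag{5}$$

**Pooling.** Let $m,\tilde m\in M$, and choose $K$ so large that $K\tilde m-m\in M$. If $G$ is concave, it is superadditive, so for small $\varepsilon>0$,
$$K g_{\tilde m}(\varepsilon/K)=G(K\tilde m-\varepsilon\delta_L)\ \ge\ G(m-\varepsilon\delta_L)+G(K\tilde m-m)=g_m(\varepsilon).$$
Thus $g_{\tilde m}'(0)\ge g_m'(0)$. If $G$ is convex, the inequality is reversed. In either case, exchanging $m$ and $\tilde m$ gives equality. By (5), $D_m(p)/R_m''(p)$ is constant on $M$. ∎

### A.4 Proof of Theorem 1

Prior-freeness follows from Proposition 1.

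#### A.4.1 Statement (i)

**Necessity of (A).** Proposition 1 gives $\overline p_\theta\ge p_H$. Suppose that $\underline p_\theta>p_L$. Since $\underline p_\theta<p_\theta\le p_H$, the price $p=\underline p_\theta$ lies in $(p_L,p_H)$. For $m\in M(\theta,p)$, the curve $R_m$ is a positive combination of concave functions, one of which has a kink at $p$. So $R_m$ has a kink there, contradicting Proposition 2.

**Necessity of (B).** Fix $\theta$, and write $u=(R,R')$ with the same subscripts as $R$. By (A), the revenue curves are differentiable and concave on $J$, so $u_L$, $u_H$ and $u_\theta$ are continuous on $(p_L,p_H)$. At each such price, $u_L$ and $u_H$ are linearly independent: their first coordinates are positive and their second coordinates have opposite signs. Hence
$$u_\theta(q)=a(q)u_L(q)+b(q)u_H(q)$$
for continuous functions $a$ and $b$.

Fix $p\in(p_L,p_H)$ and let $z=\delta_\theta-a(p)\delta_L-b(p)\delta_H$, so that $R_z(p)=R_z'(p)=0$. Take $m\in M(\theta,p)$, scaled up so that $m+z\in M(\theta,p)$ as well. These two markets have the same demand at $p$, so Proposition 2 gives $R_z''(p)=0$. Therefore, as $q\downarrow p$,
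$$[a(q)-a(p)]\,u_L(q)+[b(q)-b(p)]\,u_H(q)=u_z(q)=o(q-p).$$
By linear independence, $a$ and $b$ have right derivative zero at $p$. They are continuous and $p$ was arbitrary, so they are constant. By continuity, $R_\theta=aR_L+bR_H$ on all of $J$, and hence $D_\theta=aD_L+bD_H$ there.

To sign the constants, differentiate at the endpoints of $J$, from within $J$:
$$b\,R_H'(p_L)=R_\theta'(p_L)\ge0,\qquad a\,R_L'(p_H)=R_\theta'(p_H)\le0.$$
Since $R_H'(p_L)>0>R_L'(p_H)$, both $f_1(\theta)=a$ and $f_2(\theta)=b$ are nonnegative.

**Necessity of (C).** The condition in Proposition 1 is inherited by the pair $\{D_L,D_H\}$.

**Sufficiency.** Assume (A), (B) and (C). On $J$ we have $CS_\theta=f_1(\theta)CS_L+f_2(\theta)CS_H$. The functions $CS_L$ and $CS_H$ are linearly independent there, because $R_L$ falls while $R_H$ rises. So $f_1$ and $f_2$ are continuous by Assumption 2, and we can define the linear map
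$$Tm=\Big(\int f_1\,dm\Big)\delta_L+\Big(\int f_2\,dm\Big)\delta_H .$$
The markets $m$ and $Tm$ have the same demand on $J$. By (F2) and our normalization of consumer surplus, $W(m)=W(Tm)$.

By (C) and Proposition 1, $W$ is concave (convex) on markets of types $L$ and $H$. It is therefore concave (convex) on all markets. Together with (A), Proposition 1 gives $\alpha$-IMB ($\alpha$-IMG).

#### A.4.2 Statement (ii)

Suppose that the pair satisfies either property. Then partial inclusion holds by statement (i). Also, the main denominator in (1) equals $R_m''(p)$ for
$$m=\delta_L-\frac{R_L'(p)}{R_H'(p)}\,\delta_H\in M(H,p),$$
so it is nonzero by Proposition 2. In both directions we may therefore assume that partial inclusion holds and $\Phi$ is well defined.

Let $m_t=(1-t)\delta_L+t\delta_H$ and $w(t)=W(m_t)$. By the first-order condition, $m_t$ has price $p\in(p_L,p_H)$ exactly when
$$t=\tau(p):=\frac{R_L'(p)}{R_L'(p)-R_H'(p)}.$$
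The map $\tau$ is an increasing bijection onto $(0,1)$. Its derivative is $R_{m_t}''/(R_L'-R_H')$ with $t=\tau(p)$, which is nonzero. The chain rule gives
$$w'(\tau(p))=V_H(p)-V_L(p)+\frac{V_{m_t}'(p)}{R_{m_t}''(p)}\big(R_L'(p)-R_H'(p)\big)=\Phi(p),$$
where the last equality uses $t/(1-t)=-R_L'(p)/R_H'(p)$.

By Lemma 1, $w$ is continuous on $[0,1]$. It is thus concave (convex) exactly when $\Phi$ is weakly decreasing (increasing). Homogeneity of $W$ and Proposition 1 complete the proof. ∎

## B Two Examples on the Standing Assumptions

These examples are not used in the proof. They show that neither condition made explicit in Section 2 can be omitted from the theorem.

**Continuity in the type.** Let $\mu_0$ be uniform on $\Theta=[0,1]$. Let $D_0(p)=(1-3p)^+$, and let $D_\theta(p)=(1-p)^+$ for $\theta>0$. In any segmentation, almost every market gives type $0$ zero mass and has price $1/2$. Welfare is constant, so both monotonicity properties hold. Yet $\overline p_0=1/3<p_H$, so partial inclusion fails.

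**Interior monopoly prices.** Let $D_L(p)=(1-p)^+$ and $D_H(p)=\min\{3/4,(3/2-p)^+\}$. Then $p_H=\underline p_H=3/4$, and only the right derivative of $R_H$ vanishes there. Partial inclusion fails because $p_L=1/2$.

On $J$, the market $\delta_L+t\delta_H$ has demand $s-p$ with $s=1+3t/4$, and its price is $\min\{s/2,3/4\}$. For $\alpha=2/5$ and the normalization of Appendix A.1, its value is
$$\max\Big\{\frac{3s}{10}-\frac{9}{80},\ \frac{9s}{20}-\frac{27}{80}\Big\}.$$
This is convex in $t$, so $\alpha$-IMG holds.
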